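# HOW MUCH DETECTABLE CLIQUE STRUCTURE CAN BE FITTED TO NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to validate a clustering is to fit a block model to it and check whether the fit lies above the spectral detectability threshold. We determine how much structure passes this check when none is present. Over balanced partitions of an Erdős–Rényi graph of degree $d$ into $k$ parts, with $1\ll k\le d^{1-\gamma}$, the largest number of fitted eigenvalues above the threshold is $(4+o(1))\log k$. More generally, each fitted eigenvalue has an explicit cost, and the attainable spectra are, to leading order, those of total cost at most $\log k$. A polynomial-time construction reaches this limit, whereas on Gaussian noise no method based on leading eigenvectors does. We also prove an Alon–Boppana theorem for partitions: every nearly regular graph on $N$ nodes of degree $1\ll d\le N^{o(1)}$ attains all of these spectra.

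*Index Terms*— Community detection, detectability, quotient matrix, random matrix

## 1. INTRODUCTION

In this paper we study the reliability of a detectability check applied after clustering. Liu and Liu [1] propose to partition a noisy graph, estimate the clique parameters from the partition, and accept the result if the estimated structure is detectable. For a structure fixed in advance, detectability has a standard meaning. When the noise is scaled to have spectrum $[-2,2]$, a positive signal eigenvalue produces an outlier exactly when it exceeds $1$ [2]. An estimated structure, however, has been chosen by looking at the noise.

It is well known that random graphs have partitions of high modularity [3, 4], and their extremal bisections are described by spin glass theory [5]. For fixed $k$, first-moment counting as in [6] bounds the sum of the squared fitted eigenvalues by $4\log k$. For deterministic graphs, interlacing bounds the fitted eigenvalues from above [7]. The Alon–Boppana–Serre theorem supplies many large eigenvalues of the graph itself [8], but does not say how many survive averaging over $k$ parts. This leaves two questions, which to our knowledge have not been considered: 1) How many detectable eigenvalues can a $k$-part fit to noise have? 2) Can a graph be designed to have fewer than a random graph does?

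For the first question we show that a fitted eigenvalue of size $t$ costs

$$\rho_{\rm sc}(t)=\begin{cases}t^2/4,&0<t\le1,\\[2pt] \frac14-\frac12\log(2-t),&1\le t<2,\end{cases}\tag{1}$$

out of a budget of $\log k$ (Theorems 3 and 8). Thus the first-moment bound is attained, efficiently, up to the detectability threshold, and is not tight above it. The answer to the second question is no, for nearly regular graphs of degree $N^{o(1)}$ (Theorem 9). Theorem 7 gives the sharp cost for other limiting spectra. Note that [1] retains two averages per clique and combines them in a harmonic mean. We retain all block averages and test each eigenvalue. For two equal homogeneous cliques in a sparse graph the two checks agree.

Several ingredients come from elsewhere. The cost is the Legendre transform of the rank-one spherical integral [9], and our universality argument follows [10]. Sequential rounding along a Cholesky factor is used in quantization [11]. Time sharing between orderings is standard in multi-user information theory, and we choose the orderings by Blackwell's approachability argument. Random cubature via hypercontractivity appears in [12]. The closest predecessor of Theorem 9 is the inequality of Csikvári and Szegedy [13], which compares the entropy of a Gaussian field on a graph with its value on a tree.

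Section 2 sets up the problem. Section 3 proves the main results. Section 4 examines special cases and spectral clustering, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Throughout, $N\to\infty$, logarithms are natural, and $\epsilon,\gamma\in(0,1)$ are fixed. The letter $C$ denotes constants independent of $N$, and "w.h.p." means with probability tending to one.

Edges among $N$ nodes appear independently with probabilities $W_{ij}=(1+o(1))p$, uniformly in $i,j$, where $p\le1/2$ and $d=Np(1-p)\to\infty$. This covers the Erdős–Rényi graph, and the clique model of [1] when its weights differ by the critical order $\sqrt d/N$. Write the observed matrix as

$$\tilde W=W+\sqrt d\,R,\qquad R_{ii}=0.$$

The diagonal convention affects eigenvalues of $\tilde W/\sqrt d$ by at most $d^{-1/2}$. Off the diagonal, $R_{ij}$ is centered, has variance $(1+o(1))/N$, and is bounded by $d^{-1/2}$. We denote by $G$ a Gaussian orthogonal ensemble matrix with off-diagonal variance $1/N$.

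For a partition $\mathcal C=\{c_1,\dots,c_k\}$, let $U$ have columns $\mathbf 1_{c_a}/\sqrt{|c_a|}$. Replacing a symmetric matrix $A$ by its block averages gives $UU^TAUU^T$. Accordingly, the *fitted eigenvalues* $\theta_1\ge\dots\ge\theta_k$ are the eigenvalues of $U^TAU$. Let $\nu_t(A,\mathcal C)$ count those that are at least $t$. We call $\mathcal C$ *balanced* if all parts have size $(1+o(1))N/k$.

Let $\mu$ be a compactly supported probability measure of mean zero, and let $\lambda>0$ be at least $\max\operatorname{supp}\mu$. For $0<t<\lambda$ define

$$J(z,t)=\frac12\int\log\frac{z-x}{z-t}\,d\mu(x),\qquad \rho(t)=\sup_{z>\lambda}J(z,t).$$

A *target* is a list $t_1\ge\dots\ge t_r$ in $[\epsilon,\lambda-\epsilon]$, which may depend on $N$. Its *cost* is $\sum_j\rho(t_j)$. A partition *attains* the target if $\theta_j\ge t_j$ for all $j\le r$.

**Proposition 1.** *The function $\rho$ is positive, increasing and continuous. For the semicircle law and $\lambda=2$ it equals $\rho_{\rm sc}$. If $\lambda=\max\operatorname{supp}\mu$, then for each $t\in(0,\lambda)$ and $\delta>0$ there is a continuous $f$ on $\mathbb R$, bounded between positive constants, with*

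$$\int f\,d\mu=1,\qquad\int xf\,d\mu\ge t-\delta,\qquad-\frac12\int\log f\,d\mu\le\rho(t).\tag{2}$$

*Proof.* Put $s=1/(z-t)$, so that $J=\phi(s)=\frac12\int\log(1+s(t-x))\,d\mu$. We have $\phi(0)=0$, $\phi'(0)=t/2$ and $\phi(s)\le st/2$. Hence $\rho$ is positive and finite. As a supremum of increasing convex functions of $t$, it is increasing and continuous.

For the semicircle law write $z=g+1/g$ with $0<g<1$. Then $\int\log(z-x)\,d\mu=g^2/2-\log g$, so $2J=g^2/2-\log(1-tg+g^2)$. The derivative in $g$ has the sign of $(t-g)(1-g^2)$, which gives (1).

The function $f_s(x)=(z-t)/(z-x)$ satisfies

$$-\tfrac12\int\log f_s\,d\mu=\phi(s),\qquad\int(t-x)f_s\,d\mu=2\phi'(s),\qquad\int f_s\,d\mu=1-2s\phi'(s).$$

If $\phi'$ has a zero, the corresponding $f_s$ works. Otherwise take $z=\lambda+\delta/2$ and $a=2s\phi'(s)\in(0,1)$. Set $f=f_s+ah$, where $h$ is a continuous probability density with respect to $\mu$ that vanishes below $\lambda-\delta/2$. Then $\int(x-t)f\,d\mu\ge-a\delta$, and (2) follows. Extend $f$ by constants outside the convex hull of the support. □

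## 3. SPECTRAL ANALYSIS OF FITTED K-CLIQUE STRUCTURES

### 3.1. The limit on fitted spectra

We begin with rotationally invariant noise.

**Lemma 2.** *Let $A=O\Lambda O^T$ with $O$ Haar orthogonal. Suppose $\Lambda$ is diagonal with bounded norm, limiting spectral law $\mu$, and largest eigenvalue at most $\lambda+o(1)$. Let $2\le k=o(N)$ and fix a target of cost at least $(1+\epsilon)\log k$. W.h.p. no partition into at most $k$ parts attains it.*

*Proof.* By shortening the target we may assume $r\le C\log k$. By compactness we can choose $z_j>\lambda$ from a fixed finite set so that $\sum_jJ(z_j,t_j)\ge(1+\epsilon/2)\log k$. For an orthonormal tuple $X=(x_1,\dots,x_r)$ put

$$H_A(X)=\sum_j\beta_j(x_j^TAx_j-t_j),\qquad\beta_j=\frac1{2(z_j-t_j)}.$$

If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $B\succ0$, Gaussian integration in polar coordinates gives $\mathbb E(u^TBu)^{-m/2}=(\det B)^{-1/2}$. Given $O^Tx_1,\dots,O^Tx_{j-1}$, the vector $O^Tx_j$ is uniform on the sphere of their orthogonal complement. By interlacing, the compression of $z_j-\Lambda$ to that complement has log-determinant $N\int\log(z_j-x)\,d\mu+o(N)$. Since $1-y\le e^{-y}$, the conditional expectations satisfy

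$$\mathbb E\,e^{N\beta_j(x_j^TAx_j-t_j)}\le\mathbb E\Big(\frac{z_j-t_j}{z_j-x_j^TAx_j}\Big)^{N/2}=e^{-NJ(z_j,t_j)+o(N)}.$$

Thus $\mathbb E e^{NH_A(X)}\le k^{-N(1+\epsilon/2-o(1))}$.

For each partition choose an $\eta$-net, in the metric $\max_j|x_j-x_j'|$, of the orthonormal tuples that are constant on its parts. The union $\mathcal X$ of these nets has at most $k^N(3/\eta)^{kr}$ elements. If $k\log(3/\eta)=o(N)$, Markov's inequality gives, w.h.p.,

$$F(A):=\frac1N\log\sum_{X\in\mathcal X}e^{NH_A(X)}\le-\frac\epsilon3\log k.\tag{3}$$

If a partition attains the target, its fitted eigenvectors have $H_A\ge0$. Hence

$$F(A)\ge-C\eta\|A\|\log k.\tag{4}$$

For $\eta=k/N$ this contradicts (3). □

We now transfer the bound to graphs.

**Theorem 3.** *Let $2\le k\le d^{1-\gamma}$ and fix a target with $\sum_j\rho_{\rm sc}(t_j)\ge(1+\epsilon)\log k$. W.h.p. no partition into at most $k$ parts, each of size at least $N/d^{1-\gamma}$, attains it for $R$.*

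*Proof.* Use the notation above, with $\eta=N^{-2}$ and with $\mathcal X$ restricted to these partitions. Conditioning on the eigenvalues of $G$ shows that (3) holds for $G$. Since $\|R\|\le N$, by (4) it suffices to show that $F(R)\le-(\epsilon/8-o(1))\log k$ w.h.p.

*Small sets.* Let $A$ be $R$ or $G$. Consider sets with $N/d\le|S|\le|T|\le Nd^{-\gamma/3}$, and put $u=3|T|\log(eN/|T|)$. Bernstein's inequality, or the Gaussian tail bound, gives

$$\frac{|\mathbf 1_S^TA\mathbf 1_T|}{\sqrt{|S||T|}}\le C\Big(\sqrt{\frac uN}+\frac u{\sqrt{d|S||T|}}\Big)\le Cd^{-\gamma/6}\log d$$

except with probability $2e^{-u}$. There are at most $(eN/m)^{2m}$ pairs with $|T|=m$, so w.h.p. this holds for all pairs.

Suppose $x$ is constant on parts, has $|x|\le1$, and has at most $Nd^{-\gamma/3}$ nonzero entries. Write $x=\int_0^\infty(\mathbf 1_{\{x>s\}}-\mathbf 1_{\{-x>s\}})\,ds$. Each nonempty level set has at least $N/d$ elements, and

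$$\int_0^\infty|\{\pm x>s\}|^{1/2}ds\le\int_0^{\sqrt{d/N}}\min(\sqrt N,1/s)\,ds\le1+\log d.$$

Therefore $x^TAx=o(1)$, uniformly over such $x$.

*Truncation.* For $X\in\mathcal X$ let $P=\sum_j\beta_jx_jx_j^T$ and $S=\{i:\sum_jx_j(i)^2>d^{\gamma/2}/N\}$. The set $S$ is a union of parts, and $|S|\le rNd^{-\gamma/2}\le Nd^{-\gamma/3}$. Obtain $P'$ by zeroing the diagonal and the $S\times S$ block of $P$. Define $F'$ as in (3), with $\operatorname{Tr}AP'$ in place of $\operatorname{Tr}AP$.

The preceding bound and $\max_i|A_{ii}|=o(1)$ give $F'-F=o(\log k)$ w.h.p., for both $R$ and $G$. By the part sizes, every node has $\sum_jx_j(i)^2\le d^{1-\gamma}/N$. Hence

$$\max_{u,v}|P'_{uv}|\le\kappa:=Cd^{1/2-\gamma/4}/N,\qquad\|P'\|_F^2\le C\log k.$$

*Interpolation.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-\epsilon/4$ and to $1$ above $-\epsilon/8$. Put $\Phi=\psi(F'/\log k)$, so that $\mathbb E\Phi(G)\to0$. Let $\langle\cdot\rangle$ denote the average over $\mathcal X$ weighted by the summands of $F'$. Derivatives in the entry $A_{uv}$ satisfy

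$$|\partial^2\Phi|\le\frac{CN\langle P_{uv}'^2\rangle}{\log k},\qquad|\partial^3\Phi|\le\frac{CN^2\kappa\langle P_{uv}'^2\rangle}{\log k}.$$

Changing this entry by $2d^{-1/2}$ changes the weights by factors $1+o(1)$, because $N\kappa/\sqrt d\to0$.

Differentiate $\mathbb E\Phi(\sqrt sR+\sqrt{1-s}\,G)$ in $s$. Apply Gaussian integration by parts in $G_{uv}$ and Taylor's formula in $R_{uv}$. The variances differ by $o(1/N)$, and $\mathbb E|R_{uv}|^3\le C/(N\sqrt d)$. The derivative is therefore bounded in absolute value by

$$\Big(o(1)+\frac{CN\kappa}{\sqrt d}\Big)\frac{\mathbb E\langle\|P'\|_F^2\rangle}{\log k}=o(1).$$

Thus $\mathbb E\Phi(R)\to0$, as required. □

### 3.2. Constructing the cliques

We assign each node a vector from a set of fewer than $k$ possibilities, and group nodes with equal vectors. The vectors imitate Gaussian fields of covariance $f(A)$, with $f$ as in (2). The first step is a single list of points that can imitate many Gaussian laws.

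**Lemma 4.** *Fix $K\ge1$ and $\sigma>0$. For large $n$ there are points $y_1,y_2,\dots\in\mathbb R^n$ of norm at most $2\sqrt{Kn}$ with the following property. For $|m|^2\le Kn$ and $1/K\le v\le K$, put*

$$D(m,v)=\tfrac12|m|^2+\tfrac n2(v-1-\log v).$$

*Some probability measure $\pi_{m,v}$ on $\{y_l:\log l\le D(m,v)+\sigma n\}$ has the same moments through degree four as $\mathcal N(m,v\mathbf I)$.*

*Proof.* Draw the points independently from $\mathcal N(0,\mathbf I)$ conditioned on the stated ball. We use the $\varepsilon$-net theorem [14]: for a class of VC dimension $V$ and $\eta\le1/2$, a sample of size $C\eta^{-1}(V\log(1/\eta)+n)$ meets every member of measure at least $\eta$, except with probability $e^{-n}$. The sets $\{g>0\}$, with $g$ a polynomial of degree at most four, have VC dimension $O(n^4)$. So w.h.p., for all integers $1\le j\le Cn$, the first $Cn^5e^j$ points meet every such set of measure at least $e^{-j}$.

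Suppose $\pi_{m,v}$ does not exist, and let $\omega=\mathcal N(m,v\mathbf I)$. Separation gives a polynomial $g$ of degree at most four, with $\int g\,d\omega=0$, that is negative at all eligible points. Gaussian hypercontractivity gives $\|g\|_4\le9\|g\|_2$ under $\omega$. By Hölder's inequality $\|g\|_1\ge\|g\|_2/81$, and hence $\omega(g>0)\ge162^{-2}$.

Under $\omega$, the log-density relative to $\mathcal N(0,\mathbf I)$ has mean $D(m,v)$ and variance $O(n)$, and the ball has probability $1-o(1)$. Thus $\{g>0\}$ has sampling measure at least $e^{-D(m,v)-\sigma n/2}/C$. It therefore contains an eligible point, a contradiction. □

When a field is generated node by node, later nodes are more constrained and need longer lists. We even out this load by changing the order from one field to the next. For later use we allow matrix entries to be $Q\times Q$ blocks, and write $\tau$ for the normalized trace of a block.

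**Lemma 5.** *Let $\Sigma_1,\dots,\Sigma_M$ be Hermitian $N\times N$ block matrices with spectra in $[1/K,K]$. There are factorizations $\Sigma_b=T_bT_b^*$, each block lower triangular in its own ordering of the nodes, such that*

$$V_{bi}=(T_b)_{ii}(T_b)_{ii}^*,\qquad e_b(i)=\tau\big((\log\Sigma_b)_{ii}\big)-\tau(\log V_{bi})$$

*satisfy $|\sum_be_b|^2\le4MN\log^2K$.*

*Proof.* In any ordering, $V_{bi}$ is a Schur complement and has spectrum in $[1/K,K]$. Thus $|e_b(i)|\le2\log K$. For an initial segment $S$,

$$\sum_{i\in S}\tau(\log V_{bi})=Q^{-1}\log\det(\Sigma_b)_{SS}\ge\sum_{i\in S}\tau\big((\log\Sigma_b)_{ii}\big).$$

The inequality follows by applying $\log(u^*\Sigma_bu)\ge u^*(\log\Sigma_b)u$ to an orthonormal eigenbasis of $(\Sigma_b)_{SS}$. So the partial sums of $e_b$ are nonpositive, and its total is zero.

At stage $b$, order the nodes by decreasing value of $\sum_{a<b}e_a$. Summation by parts gives $\langle\sum_{a<b}e_a,e_b\rangle\le0$. Hence $|\sum_be_b|^2\le\sum_b|e_b|^2$. □

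The next lemma turns triangular factors into a partition. From now on,

$$k\to\infty,\qquad k=o(N),\qquad n=\lfloor(\log k)^{2/3}\rfloor,\qquad Mn\asymp\log k.$$

**Lemma 6.** *Fix $K\ge1$ and $\delta\in(0,1)$. Let $A$ be real symmetric and $K\ge s_1\ge\dots\ge s_M\ge0$. Let $L_1,\dots,L_M$ be real $N\times N$ matrices, each lower triangular in its own ordering. Put $v_{bi}=(L_b)_{ii}^2$ and $w_{bi}=(L_bL_b^T)_{ii}$. Assume, uniformly in $b$:*

*(a) $1/K\le v_{bi}\le w_{bi}\le K$;*

*(b) $\operatorname{Tr}L_b^TL_b\le(1+o(1))N$ and $\operatorname{Tr}L_b^TAL_b\ge(s_b+\delta)N$;*

*(c) $\frac n2\sum_b(w_{bi}-1-\log v_{bi})\le(1-\delta)\log k$ for all but $o(N)$ nodes $i$;*

*(d) either $\|A\|,\|L_b\|\le K$, or $A$ and all $L_b$ have entries in $[0,K]$ and at most $N^{o(1)}$ nonzero entries per column.*

*Then, for some $h=o(\log k)$, there is a balanced $k$-partition with $\theta_j\ge s_{\lceil(j+h)/n\rceil}$ for all $j\le Mn-h$.*

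*Proof.* Fix $\sigma\in(0,1/2)$ with $4\sigma Mn\le\delta\log k$, and apply Lemma 4 with parameters $K+1$ and $\sigma$.

*Sampling.* We run stages $b=1,\dots,M$. Within a stage, drop the index $b$ and number the nodes in the order of $L$. We draw $z_1,\dots,z_N\in\mathbb R^n$ successively. Put $m_i(j)=\sum_{l<j}L_{il}z_l$. Node $i$ is *active at time* $j\le i$ if

$$|m_i(j')|^2\le n(w_i-v_i+\sigma)\quad\text{for all }j'\le j.$$

If $j$ is active at time $j$, draw $y$ from $\pi_{m_j(j),v_j}$ and set $z_j=(y-m_j(j))/L_{jj}$. Otherwise draw $z_j$ from $\pi_{0,1}$.

In both cases $|z_j|\le C\sqrt n$, and the conditional moments of $z_j$ through degree four are standard Gaussian. By successive conditioning, all joint moments through degree four, across all stages, are those of independent standard Gaussians.

The process $|m_i(j)|^2-n\sum_{l<j}L_{il}^2$ is a martingale with terminal variance at most $2nK^2$. By Doob's inequality, node $i$ becomes inactive with probability at most $C/n$. Define

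$$X_i^\circ=\sum_{j\le i}L_{ij}z_j,\qquad X_i=\sum_{j\le i}L_{ij}\mathbf 1\{i\text{ is active at time }j\}\,z_j.$$

All partial sums of $X_i$ have norm at most $C\sqrt n$. Concatenating the stages gives $N\times Mn$ matrices $X^\circ$ and $X$.

*Labels.* Call a node *good* if it satisfies the inequality in (c) and never becomes inactive. Since $M/n\to0$, the expected number of other nodes is $o(N)$. For a good node, the rows of $X$ and $X^\circ$ agree and have the form $(y_{l_1},\dots,y_{l_M})$ with

$$\sum_b\log l_b\le\frac n2\sum_b(w_{bi}-1-\log v_{bi})+2\sigma Mn\le(1-\delta/2)\log k.$$

Let $\mathcal Y_1$ consist of all concatenations with $\prod_bl_b\le k^{1-\delta/2}$. Summing over the first $M-1$ indices gives $|\mathcal Y_1|\le k^{1-\delta/2}(1+\log k)^{M-1}$.

For every other node, replace each stage vector $x$ in its row of $X$ by $C_0$ times a draw from $\pi_{x/C_0,1}$. Here $C_0$ is a constant large enough that $|x/C_0|^2\le2\sigma n$ always. This preserves the conditional mean. The resulting row lies in a fixed set $\mathcal Y_2$ of size at most $e^{2\sigma Mn}\le k^{\delta/2}$.

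The symmetric set $\mathcal Y=\pm(\mathcal Y_1\cup\mathcal Y_2)$ has at most $k^{1-\delta/3}$ elements. Finally, with probability $\alpha=1/\log k$, replace each row by a uniform element of $\mathcal Y$. All replacements are made independently. The resulting matrix is

$$Y=(1-\alpha)X+E,$$

where, given $X$, the rows $E_i$ are independent, centered and of norm at most $C\sqrt{\log k}$. Moreover $\mathbb E\|E\|_F^2=o(N\log k)$.

By Chernoff's bound, w.h.p. every element of $\mathcal Y$ occurs in at least $\alpha N/(2|\mathcal Y|)\gg N/k$ rows. We can therefore subdivide the classes of equal rows into a balanced $k$-partition. The columns of $Y$ are constant on its parts.

*Quadratic forms.* We claim that w.h.p. there is a subspace $\mathcal V\subset\mathbb R^{Mn}$ of codimension at most $h=o(\log k)$ whose unit vectors $u=(u_1,\dots,u_M)$ satisfy

$$|Yu|^2\le(1+o(1))N,\qquad(Yu)^TA(Yu)\ge N\sum_b(s_b+\delta/2)|u_b|^2.\tag{5}$$

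Intersecting $\mathcal V$ with the span of the first $j+h$ coordinates and applying the Courant–Fischer theorem then proves the lemma. To prove the claim, let $B$ be $A$ or $\mathbf I$.

In the first case of (d), moment matching shows that each entry of $(X^\circ)^TBX^\circ$ has variance $O(N)$. So w.h.p. this matrix is within $o(N)$ in norm of its mean, $\bigoplus_b(\operatorname{Tr}L_b^TBL_b)\mathbf I_n$. The expected number of rows in which $Y$ and $X^\circ$ differ is $o(N)$, and all row norms have fourth moment $O(\log^2k)$. By Cauchy–Schwarz, $\mathbb E\|Y-X^\circ\|_F^2=o(N\log k)$. Thus w.h.p. all but $o(\log k)$ singular values of $Y-X^\circ$ are $o(\sqrt N)$. Since $\|A\|\le K$, (5) follows.

In the second case, step $(b,j)$ changes the current $X$ by $\ell z^T$. Here $z$ is $z_j$ placed in block $b$, and $\ell=\ell_{bj}$ is column $j$ of $L_b$ with its inactive entries zeroed. The vector $\ell$ is determined by the past. The change in $X^TBX$ is

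$$X^TB\ell z^T+z\ell^TBX+(\ell^TB\ell)zz^T.$$

Its conditional mean is $(\ell^TB\ell)\mathbf I_n$ in block $b$. Its Frobenius norm is at most $N^{o(1)}$, by sparsity and the bound on the rows. Orthogonality of martingale increments gives, w.h.p. and in norm,

$$X^TBX=\bigoplus_b\Big(\sum_j\ell_{bj}^TB\ell_{bj}\Big)\mathbf I_n+o(N).$$

Since all entries of $B$ and $L_b$ are nonnegative, the inner sum is at most $\operatorname{Tr}L_b^TBL_b$, and its expected relative deficit is at most $C/n$. As $M/n\to0$, w.h.p. all $M$ relative deficits are $o(1)$.

Adding the rows of $E$ one at a time, the same martingale argument gives

$$Y^TBY=(1-\alpha)^2X^TBX+\sum_iB_{ii}E_iE_i^T+o(N).$$

For $B=A$ the middle term is positive semidefinite. For $B=\mathbf I$ it has trace $o(N\log k)$ w.h.p., so all but $o(\log k)$ of its eigenvalues are $o(N)$. This proves (5). □

Call a sequence of symmetric matrices $A$ of bounded norm *homogeneous with law $\mu$* if $\frac1N\sum_i|f(A)_{ii}-\int f\,d\mu|\to0$ for every continuous $f$. The next result needs no randomness in $A$.

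**Theorem 7.** *Let $A$ be homogeneous with a mean-zero law $\mu$, and let $\lambda=\max\operatorname{supp}\mu>0$. If $k\to\infty$ and $k=o(N)$, every target of cost at most $(1-\epsilon)\log k$ is attained by a balanced $k$-partition for large $N$.*

*Proof.* Prepend $h_0=\lfloor\epsilon\log k/(4\rho(\lambda-\epsilon))\rfloor$ copies of $\lambda-\epsilon$ to the target. Cut the new list into $M$ consecutive groups of length $n$, the last possibly shorter. Then $Mn\asymp\log k$. By monotonicity, replacing each group by $n$ copies of its first entry adds at most $n\rho(\lambda-\epsilon)$ to the cost.

Let $s_b$ be the first entry of group $b$, rounded up to a multiple of $\delta$. For a sufficiently small constant $\delta\le\epsilon/8$, uniform continuity gives

$$n\sum_b\rho(s_b+3\delta)\le(1-\epsilon/2)\log k.\tag{6}$$

Take $f_b$ from (2) with $t=s_b+3\delta$. These functions range over a fixed finite set, so they take values in some fixed $[1/K,K]$. Apply Lemma 5 to $\Sigma_b=f_b(A)$ with $Q=1$, and set $L_b=T_b$.

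Conditions (a) and (d) hold after enlarging $K$. Condition (b) follows from (2) and homogeneity. For all but $o(N)$ nodes, simultaneously in $b$,

$$w_{bi}=1+o(1),\qquad-\tfrac12(\log\Sigma_b)_{ii}\le\rho(s_b+3\delta)+o(1),\qquad\Big|\sum_ae_a(i)\Big|\le M^{3/4}.$$

Since $nM^{3/4}=o(\log k)$, these bounds and (6) imply (c). Lemma 6 applies. As $h\le h_0$, the partition attains the original target. □

By Lemma 2 the cost in Theorem 7 is optimal for every $\mu$, since the Haar-rotated matrices there are homogeneous w.h.p. The construction succeeds w.h.p. and runs in polynomial time in exact arithmetic. Besides linear algebra, sorting and sampling, it solves $O(NM)$ linear feasibility problems for the measures $\pi_{m,v}$, each with $e^{O(n)}\le k$ variables.

We can now answer the first question.

**Theorem 8.** *Let $k\to\infty$ and $k\le d^{1-\gamma}$. For any target with $\sum_j\rho_{\rm sc}(t_j)\le(1-\epsilon)\log k$, the construction w.h.p. finds a balanced $k$-partition attaining it for $R$. Consequently, for fixed $t\in(0,2)$, w.h.p.*

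$$\max_{\mathcal C}\nu_t(R,\mathcal C)=(1+o(1))\frac{\log k}{\rho_{\rm sc}(t)},$$

*where the maximum is over $k$-partitions with parts of size at least $N/(2k)$. At the detectability threshold $t=1$ this is $(4+o(1))\log k$.*

*Proof.* By [15, Theorem 2.1 and Remark 2.2], w.h.p. only $O(N/d)$ nodes have degree above $2N\max W_{ij}$, and the principal submatrix of $R$ on the other nodes has bounded norm. Cover the high-degree nodes by $o(k)$ parts of size $\lceil N/k\rceil$. Let $A$ be the submatrix on the nodes that remain.

For fixed nonreal $z$ put $\Gamma=(R-z)^{-1}$. The Schur complement formula gives $\Gamma_{ii}=(-z-N^{-1}\operatorname{Tr}\Gamma)^{-1}+o(1)$ in $L^1$, uniformly in $i$, because the quadratic form in that formula has conditional variance $O(1/d)$. Averaging identifies the limit as the Stieltjes transform of the semicircle law. Zeroing $o(N)$ rows and columns changes $\Gamma$ by $o(N)$ in trace norm. Combinations of the functions $1/(x-z)$ approximate continuous functions on compact intervals, so $A$ is homogeneous with the semicircle law, in probability.

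Apply Theorem 7 to $A$ with the remaining $(1-o(1))k$ parts. By interlacing, restoring the removed parts does not decrease any $\theta_j$. The matching upper bound is Theorem 3 with $\gamma/2$ in place of $\gamma$. □

This calibrates the check when true cliques are present. If $W$ has $k_0$ cliques, it has rank at most $k_0$, so $\nu_1(\tilde W/\sqrt d,\mathcal C)$ and $\nu_1(R,\mathcal C)$ differ by at most $k_0$. Hence w.h.p.

$$k_0\ge\nu_1(\tilde W/\sqrt d,\mathcal C)-(4+\epsilon)\log k$$

for all the partitions in Theorem 8, however they were selected. No constant below $4$ suffices.

### 3.3. Arbitrary regular graphs

The answer to the second question needs no assumption on girth, expansion or symmetry. We factor a matrix that models the universal cover, and then replace each block of the factor by its norm.

**Theorem 9.** *Let $\sqrt d\,A$ be the adjacency matrix of any simple graph on $N$ nodes with all degrees $(1+o(1))d$, where $d\to\infty$ and $d=N^{o(1)}$. Let $k\to\infty$ and $k=o(N)$. Every target with $\sum_j\rho_{\rm sc}(t_j)\le(1-\epsilon)\log k$ is attained by a balanced $k$-partition for large $N$. In particular, the graph has a balanced $k$-partition whose quotient has at least $(4-o(1))\log k$ eigenvalues of size at least $\sqrt d$.*

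*Proof.* *Lifting.* Attach to each edge an independent Haar unitary $O_{ij}=O_{ji}^*$ of size $Q$, and let $\hat A$ have blocks $A_{ij}O_{ij}$. Collins and Male [16] show that, as $Q\to\infty$, normalized traces and norms of polynomials in such unitaries, also with matrix coefficients, converge almost surely to their values for free group generators in the regular representation.

For $\hat A$ the limiting operator is $d^{-1/2}$ times the adjacency operator of a forest that covers the graph. Its norm is at most $2+o(1)$. Counting closed walks shows that its moments at every node tend to the semicircle moments. We can therefore choose $Q=Q(N)$ and a realization with $\|\hat A\|\le3$ and

$$\max_i\Big|\tau\big(f(\hat A)_{ii}\big)-\int f\,d\mu_{\rm sc}\Big|\to0\quad\text{for every continuous }f.$$

Choose $s_b,f_b,\delta$ as in Theorem 7, and apply Lemma 5 to $\Sigma_b=f_b(\hat A)$. Drop the index $b$, and write $\|Z\|_2^2=\tau(ZZ^*)$ for a block $Z$. Then

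$$Q^{-1}\operatorname{Tr}T^*\hat AT\ge(s+2\delta-o(1))N.\tag{7}$$

*Localization.* Let $S_j$ be the inverse of the principal submatrix of $\Sigma^{-1}$ on the nodes from $j$ onward. Block column $j$ of $T$ is the first block column of $S_j$ multiplied by $(T_{jj}^*)^{-1}$. The latter factor has norm at most $\sqrt K$.

Fix $\zeta>0$. Approximate $1/f$ on $[-3,3]$, and $1/x$ on $[1/(2K),2K]$, by polynomials. This approximates $S_j$ within $\zeta$ in norm by a matrix whose blocks vanish beyond graph distance $r_0$, where $r_0$ depends only on $f$ and $\zeta$.

Obtain $T'$ from $T$ by zeroing its blocks beyond that distance. Then $Q^{-1}\|T-T'\|_F^2\le K\zeta^2N$ and $Q^{-1}\|T\|_F^2\le KN$. So replacing $T$ by $T'$ changes the left side of (7) by at most $6K\zeta N$. Take $\zeta=\delta/(12K)$.

*Projection.* Define the scalar triangular matrix $L_{ij}=\|T'_{ij}\|_2$. Since $A$ has nonnegative entries and the $O_{ii'}$ are unitary, Cauchy–Schwarz gives

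$$\operatorname{Tr}L^TAL=\sum_{i,i',j}A_{ii'}\|T'_{ij}\|_2\|T'_{i'j}\|_2\ge Q^{-1}\operatorname{Tr}T'^*\hat AT'\ge(s+\delta)N.$$

Also $w_i\le\tau(\Sigma_{ii})=1+o(1)$ and $\log v_i=\log\tau(V_i)\ge\tau(\log V_i)$. Thus (a) and (b) hold, and (c) follows from (6) and Lemma 5 as in Theorem 7. Finally, $L$ has bounded nonnegative entries, with at most $(2d)^{r_0+1}=N^{o(1)}$ nonzero entries per column. The second case of (d) holds, and Lemma 6 completes the proof. □

For $d\gg\log N$ and $k\le d^{1-\gamma}$ this result is sharp. The Erdős–Rényi graph is then nearly regular, and its mean has rank one, so Theorem 3 gives the matching upper bound.

## 4. VALIDATION AND COMPARISON

### 4.1. Validation

For $k=2$, Lemma 2 bounds the largest fitted eigenvalue of $G$ by $2-\sqrt e/4+o(1)\approx1.588$. The first-moment bound is $2\sqrt{\log2}\approx1.665$. The best sign vector achieves twice the Sherrington–Kirkpatrick ground-state constant, about $1.526$ (see [5]), which is consistent with our bound.

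Some restriction on part sizes is necessary in Theorem 3. Let $p\to0$ and fix $m$ nodes. Make each a part, make the neighbors exclusive to each a part, and put all other nodes in one part. The fitted entry between a node and its neighborhood tends to $1$. The other entries among these $2m$ parts tend to $0$. So $2m+1$ parts already give $m$ fitted eigenvalues of size at least $1-o(1)$.

### 4.2. Comparison with spectral clustering

The procedure of [1] uses spectral K-means. On Gaussian noise, we can bound every method that reads only the leading eigenvectors of the noise matrix.

**Proposition 10.** *Let $2\le k=o(N)$ and fix $t\in(0,2)$. Let $\mathcal C$ be a $k$-partition computed, possibly at random, from the eigenvalues of $G$ and a prescribed number $o(N)$ of its leading eigenvectors. Then w.h.p.*

$$\nu_t(G,\mathcal C)\le(1+\epsilon)\frac{2\log k}{\log(2/(2-t))}.$$

*Proof.* Write $G=G_1+G_2$, where $G_1$ is the part on the leading eigenvectors. Condition on the input and on $\mathcal C$. The matrix $G_2$ is Haar-rotated on the complement of those eigenvectors, and w.h.p. has bounded norm and trace $o(N)$.

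For a fixed unit vector $x$ and fixed $\delta>0$, concentration on the sphere gives $\mathbb P(|x^TG_2x|>\delta)\le2e^{-\delta^2N/C}$. A $1/4$-net of size $9^k$ then gives $\|U^TG_2U\|=o(1)$ w.h.p.

Now apply Lemma 2 to $G_1$, at a level slightly below $t$, with $\mu$ the point mass at zero and $\lambda=2$. The cost function is $\frac12\log(2/(2-t))$. □

Table 1 evaluates the three formulas.

| Level $t$ | 0.5 | 1 | 1.5 | 1.9 |
|---|---|---|---|---|
| First-moment upper bound, $4/t^2$ | 16 | 4 | 1.778 | 1.108 |
| Exact value (Theorem 8) | 16 | 4 | 1.676 | 0.714 |
| Upper bound for leading eigenvectors | 6.952 | 2.885 | 1.443 | 0.668 |

Table 1: Coefficient of $\log k$ in the number of fitted eigenvalues at least $t$.

## 5. CONCLUSION

We determined, to leading order as $k$ grows, which positive spectra can be fitted to noise with $k$ cliques. Up to $(4+o(1))\log k$ fitted eigenvalues pass the detectability threshold, and this number is reached in polynomial time. The same spectra occur in every nearly regular graph of growing, subpolynomial degree. For fixed $k$ we obtain only the upper bound, and the exact attainable spectra remain open.
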